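# Finding the Positive Grammar with the Fewest Feature Specifications Is Undecidable When the Width Is Not Fixed

Claude

*Autonomous unpublished manuscript*

## Abstract

Payne (2024) learns positive and negative grammars over feature-based string models by fixing $k$, the width of the entries in the grammar. This paper determines what happens when $k$ is left free. We pad words with boundary symbols and measure a grammar by its number of feature specifications, so that blank positions cost nothing. Under the successor order, it is undecidable whether a given language over a given feature model has a positive grammar of a given size, even if the language is Strictly 2-Local. No computable function bounds the width that a smallest positive grammar needs. The same question is decidable for negative grammars under successor, and for both polarities under precedence. We also show that under precedence every negative grammar has an equivalent positive grammar at most five times its size, whereas each of the other three conversions can be exponential whatever width is chosen.

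## 1 Introduction

A phonotactic grammar can list what is permitted or what is forbidden. Over atomic segments, each list is the complement of the other (Heinz, 2010). The choice becomes substantial over **unconventional string models**, where segments share features (Strother-Garcia et al., 2016). Chandlee et al. (2019) learn **negative** grammars over such models, and Payne (2024) extends their learner to **positive** grammars. Her extension fixes the width $k$ of the entries. Part of her motivation is that converting between the two polarities at that width appears to be very expensive.

Fixing $k$ sets aside a question that a phonologist would want answered: which grammar of each polarity is the simplest for a given language? A Strictly 2-Local language also has grammars of width 3, 4, and so on, and the narrowest need not be the simplest. The traditional measure of simplicity is the number of feature specifications (Chomsky and Halle, 1968). This measure also orders the entries in Payne's search, which starts from $k$ blank positions and adds one specification at a time.

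Our main result is that the simplest positive grammar cannot be computed. The result holds under the successor order, for words padded with boundaries, with the feature model given as part of the input. Among the four combinations of order and polarity, this is the only one that fails.

| Order | Target polarity | Smallest grammar | Worst-case size, given a grammar of the other polarity |
|---|---|---|---|
| successor | positive | **not computable** | exponential |
| successor | negative | computable | exponential |
| precedence | positive | computable | **linear** |
| precedence | negative | computable | exponential |

The closest earlier results concern a single window of fixed width. There a positive grammar is a formula in disjunctive normal form, and a negative grammar is one in conjunctive normal form. Conversion can be exponential (Miltersen et al., 2005), and minimization is hard but decidable (Umans, 2001; Allender et al., 2008). Minimizing the description of a single natural class is NP-complete (Chen and Hulden, 2018). Negative grammars with blank positions resemble sets of forbidden partial words, for which avoidability is NP-hard (Blanchet-Sadri et al., 2009). Uncomputable bounds on description size are known for devices such as context-free grammars (Meyer and Fischer, 1971), whose equivalence problem is undecidable. Here every language is regular and equivalence is decidable.

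§2 fixes notation, and §3 defines grammars and determines the cost of conversion. §4 states the results on minimization. §5 builds the languages that are used in §6 to prove undecidability. §7 gives an example, and §8 discusses the scope of the results.

## 2 Preliminaries

### 2.1 Feature Models

**Definition 1** (Feature Model)**.** Let $\Sigma$ be a finite set of **segments**, and let $\Gamma=\Sigma\cup\{\rtimes,\ltimes\}$ be the set of **symbols**. A **feature model** is a finite set of features, each of which a symbol either has or lacks. Distinct symbols have distinct sets of features. One feature, also written $\rtimes$, belongs to $\rtimes$ alone, and likewise for $\ltimes$.

A **specification** is $+F$ or $-F$ for a feature $F$. A **bundle** is a set of specifications, and the empty bundle is **blank**. An **entry** of width $k$ is a sequence of $k$ bundles, one in each **column**. It **matches** $y\in\Gamma^k$ if every specification is true of the symbol of $y$ in its column. Entries are the linearly ordered $k$-subfactors counted in §4.3 of Payne (2024).

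### 2.2 Windows

Without boundaries, a word shorter than $k$ has no factors of size $k$, so every grammar of width $k$ accepts it. To compare grammars of different widths we therefore pad words. Boundaries carry features, as in Hayes and Wilson (2008).

**Definition 2** (Windows)**.** The **padded form** of $w\in\Sigma^*$ is $\cdots\rtimes\rtimes\, w\ltimes\ltimes\cdots$. A **$k$-window** of $w$ is a length-$k$ substring of its padded form under **successor**, and a length-$k$ subsequence under **precedence**.

Using $k$ copies of each boundary gives the same windows.

## 3 Grammars and Their Languages

### 3.1 Polarity and Size

**Definition 3** (Grammars)**.** A **grammar** $G$ is a finite set of entries of a common width $k$. If $G$ is **positive**, then $w\in L(G)$ iff every $k$-window of $w$ is matched by some entry. If $G$ is **negative**, then $w\in L(G)$ iff no $k$-window of $w$ is matched by any entry. The **size** $\|G\|$ is the total number of specifications in $G$.

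Every symbol is picked out by some bundle, so the two polarities define the same languages at each width. Under successor, the languages of width $k$ are the **Strictly $k$-Local** ones. All of these languages are effectively regular. Under successor, adding blank columns at either end of a grammar changes nothing.

### 3.2 Conversion at Free Width

**Theorem 1.**

1. *Under precedence, every negative grammar $G$ has an equivalent positive grammar of size at most $5\|G\|$, computable in polynomial time.*
2. *Under successor, for every negative grammar $G$ and every $\ell$, some positive grammar of size at most $5\|G\|$ agrees with $G$ on all words of length at most $\ell$.*
3. *For each $n\ge1$ there is a model with $2n+2$ features in which, under successor, some negative grammar of size $2n$ has no equivalent positive grammar of size below $2^n$.*
4. *In the same model, under either order, some positive grammar of size $2n+2$ has no equivalent negative grammar of size below $2^n$.*

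*Proof.* **(Part 1)** If $G$ is empty or has an entirely blank entry, a positive grammar of size 0 suffices. Otherwise let $G$ have width $k$ and entries $e_1,\dots,e_m$, so $m\le\|G\|$. Take separator columns $p_0,\dots,p_m$, with a zone of $k$ columns between each $p_{j-1}$ and $p_j$. The positive grammar has the following entries, which are blank except where stated:

- $[-\rtimes]$ at $p_0$;
- $[-\ltimes]$ at $p_m$;
- $[-\rtimes,-\ltimes]$ at $p_j$, for each $0<j<m$;
- for each $j$ and each specification of $e_j$, an entry with $[+\rtimes]$ at $p_{j-1}$, $[+\ltimes]$ at $p_j$, and the opposite specification in the corresponding column of zone $j$.

Its size is $2m+3\|G\|$.

Suppose a window is matched by none of the first three kinds of entry. Then it has $\rtimes$ at $p_{j-1}$ and $\ltimes$ at $p_j$ for exactly one $j$. It is matched iff $e_j$ fails to match the contents of zone $j$, and these contents form a $k$-window of the same word. Hence every word of $L(G)$ is accepted. Conversely, suppose $e_j$ matches a $k$-window of $w$. Put that window in zone $j$, with $\rtimes$ to its left and $\ltimes$ to its right. The result is an unmatched window of $w$.

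**(Part 2)** Add $\ell$ blank columns on both sides of each zone. Words of $L(G)$ are accepted as before. Suppose $|w|\le\ell$ and $e_j$ matches a window of $w$. We may take that window to overlap or adjoin $w$. When it is aligned with zone $j$, all of $w$ lies between $p_{j-1}$ and $p_j$, which gives an unmatched window.

**(Part 3)** Let the segments be all combinations of features $A_1,B_1,\dots,A_n,B_n$, none of which the boundaries have. Let $P$ be the set of segments that have both $A_j$ and $B_j$ for some $j$. Let $X$ be the set of $2^n$ segments that have exactly one of $A_j,B_j$ for every $j$. For distinct $x,x'\in X$, let $x\vee x'$ have the features of both. Then $x\vee x'\in P$, and every bundle true of both $x$ and $x'$ is true of $x\vee x'$.

The entries $[+A_j,+B_j]$ form a negative grammar for $(\Sigma\setminus P)^*$. A positive grammar of width $k$ for this language must match $x^k$ for each $x\in X$. If one entry matched both $x^k$ and $(x')^k$, the grammar would accept $x^k(x\vee x')x^k$. So there are at least $2^n$ entries, none of them entirely blank.

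**(Part 4)** The entries $[+A_j,+B_j]$, $[+\rtimes]$ and $[+\ltimes]$ form a positive grammar for $P^*$. In a negative grammar for $P^*$, each one-letter word $x\in X$ is matched by some entry, with $x$ in some column and boundaries elsewhere. The bundle in that column is not blank, since otherwise the one-letter words in $P$ would be rejected too. Distinct $x,x'$ cannot use the same column of the same entry, since $x\vee x'$ would then be rejected. So there are at least $2^n$ nonblank bundles. □

## 4 The Minimization Problem

Theorem 1 shows that extra width can make a positive grammar much smaller. We now ask whether the best width can be found.

**Definition 4** (The Minimization Problem)**.** Fix an order and a polarity $p$. Given a feature model, a grammar $H$ of either polarity, and an integer $N$, decide whether $L(H)$ has a grammar of polarity $p$, of any width, with size at most $N$.

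**Theorem 2.** *The minimization problem for positive grammars under successor is undecidable, even when $H$ has width 2. Consequently, no computable function of the model and $H$ bounds the least width of a smallest positive grammar for $L(H)$.*

**Theorem 3.** *The minimization problem is decidable for negative grammars under successor, and for both polarities under precedence.*

Theorem 2 is proved in §5–6, and Theorem 3 in Appendix A.

These results bear directly on learning. Payne's learner returns a grammar for the smallest language of width $k$ that contains the sample. One might ask it to return the simplest grammar for that language.

**Corollary 1.** *Under successor, no algorithm takes a feature model and a finite sample and returns a smallest positive grammar for the smallest Strictly 2-Local language containing the sample. For negative grammars there is such an algorithm.*

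*Proof.* From a grammar of width 2 we can compute a sample containing one word for each 2-window that occurs in its language. That language is the smallest Strictly 2-Local language containing the sample, so Theorem 2 applies. For negative grammars, find the least size by Theorem 3, and enumerate grammars of that size until an equivalent one appears. □

## 5 A Language That Encodes a Computation

Throughout §5–6 the order is successor. We build a language $L$ and a family of positive grammars $T_K$, all of one size. Each $T_K$ inspects two pairs of adjacent positions at distance $K$. Besides the words of $L$, it may accept words that write out a computation in rows of length $K$. If the computation halts, these extra words disappear for large $K$.

Writing a computation as a string of equal-length rows is a standard device (e.g., Meyer and Stockmeyer, 1972). The main work lies in forcing *every* sufficiently small grammar for $L$ to behave like some $T_K$.

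### 5.1 Triangles

A **triangle** consists of a finite set $Q$, distinct elements $\square,q_0,h\in Q$, and a map $\delta:Q^2\to Q$ such that $\delta(a,b)=\square$ iff $a=b=\square$. Its rows are given by $c_0(0)=q_0$, $c_0(j)=\square$ for $j\ne0$, and

$$c_{n+1}(j)=\delta\big(c_n(j-1),c_n(j)\big).$$

Thus $c_n(j)\neq\square$ iff $0\le j\le n$. The next lemma is the usual simulation of Turing machines by cellular automata (cf. Smith, 1971).

**Lemma 1** (Triangles)**.** *It is undecidable whether $h$ occurs in a given triangle, even if it is known not to occur in rows 0 and 1.*

*Proof.* Consider a one-tape machine started on a blank tape in a nonhalting state. Let $C$ be the set of cell contents, each a tape symbol together with the state if the head is present. Write every halting content as $h$, and let $q_0$ be the initial content of the head's cell.

Take $Q=\{\square\}\cup C\cup C^2$, with $\square$ read as an empty cell or a pair of empty cells as needed, and put $\delta(\square,\square)=\square$. Otherwise $\delta$ maps two contents to their pair, and maps pairs $(a,b),(b,c)$ to the next content of a cell $b$ with neighbors $a,c$. Give it any value other than $\square$ in the remaining cases. Row $2n$ then lists cells $-n,\dots,n$ at time $n$, so $h$ occurs iff the machine halts. □

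Fix a triangle in which $h$ does not occur in rows 0 and 1.

### 5.2 Tiles and Blocks

Let $D=(Q\setminus\{h\})\times\{0,1\}$. The **tiles** are the elements of $D$ and seven new letters $s,o,g,f,r,r',v$. Put $D'=D\cup\{o,g\}$ and $\gamma=(c_1(1),1)$. Each $a\in D'$ has a **value** $\bar a\in Q$: the value of $(q,\pi)$ is $q$, the value of $o$ is $\square$, and the value of $g$ is $c_1(0)$.

A **block** is a quadruple $(a,b,x,y)$ with $a\ne x$ and $b\neq y$, of one of five types:

1. $(\rtimes,\rtimes,s,o)$, $(\rtimes,\rtimes,o,o)$, or $(\rtimes,s,o,g)$;
2. $(a,b,x,y)$ with $a,b\in D'$, $x,y\in D$, and $\bar y=\delta(\bar a,\bar b)$;
3. $(a,b,x,f)$ with $a,b\in D'$, $x\in D$, $\bar a=\square$, $\bar b\ne\square$, and $\bar x\neq\square$;
4. $(a,b,f,\ltimes)$ with $a\in D'$ and $b\in D'\cup\{f\}$;
5. $(\rtimes,r,\ltimes,\ltimes)$, $(r,r',\ltimes,\ltimes)$, $(\rtimes,\rtimes,r',\ltimes)$, $(\rtimes,v,\ltimes,\ltimes)$, or $(\rtimes,\rtimes,v,\ltimes)$.

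Types 1–4 describe computations, and type 5 serves the two short words $rr'$ and $v$. Let $I$ be the set of blocks, and introduce a new letter $z_i$ for each $i\in I$.

### 5.3 The Feature Model

The **basic symbols** are the tiles, the letters $z_i$, and the two boundaries. There are $N=4|I|+6$ **main features**. In the table below, $i=(a,b,x,y)$ ranges over $I$, and $\alpha,\omega,\rho$ are three further indices.

| Feature | Basic symbols that have it |
|---|---|
| $F_{i,1}$ | $a,\ \rtimes,\ z_i$ |
| $F_{i,2}$ | $b,\ \rtimes,\ z_i$ |
| $F_{i,3}$ | $x,\ \ltimes,\ z_i$ |
| $F_{i,4}$ | $y,\ \ltimes,\ z_i$ |
| $F_{\alpha,3}$ | $\rtimes$ |
| $F_{\alpha,4}$ | $\rtimes,\ s,\ r,\ v$, and every $z_i$ |
| $F_{\omega,1}$ | $\ltimes,\ f,\ r',\ v$, and every $z_i$ |
| $F_{\omega,2}$ | $\ltimes$ |
| $F_{\rho,3}$ | $g,\ r$ |
| $F_{\rho,4}$ | $\gamma,\ r'$ |

Each tile and each $z_i$ also gets one extra feature that no other basic symbol has.

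The **twin** $x/F$ of a basic symbol $x$ is a new segment with all the features of $x$ except $F$. We include the following twins:

- $z_i/F$, for each of the six main features $F$ of $z_i$;
- $\rtimes/F_{\alpha,3}$, $\ \ltimes/F_{\omega,2}$, $\ r/F_{\rho,3}$, and $r'/F_{\rho,4}$.

The alphabet $\Sigma$ consists of the tiles, the letters $z_i$, and the twins. Let $Z_i$ consist of $z_i$ and its six twins. This is a feature model, and $F_{\alpha,3}$ and $F_{\omega,2}$ are its boundary features.

### 5.4 The Language and Its Candidate Grammars

Let $L_i$ be the set of nonempty words over $Z_i$ in which:

- every letter has $F_{i,2}$ and $F_{i,3}$;
- the first letter has $F_{\alpha,4}$, and every other letter has $F_{i,4}$;
- the last letter has $F_{\omega,1}$, and every other letter has $F_{i,1}$.

Define

$$L=\{rr',\,v\}\cup\bigcup_{i\in I}L_i .$$

These are conditions on adjacent symbols of the padded form. So $L$ is Strictly 2-Local, and a grammar of width 2 for it, of either polarity, is computable from the triangle.

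For $K\ge2$, call columns $1,2,K+1,K+2$ **slots** $1,2,3,4$. The positive grammar $T_K$ has width $K+2$ and one entry for each index $j\in I\cup\{\alpha,\omega,\rho\}$. Entry $j$ has $+F_{j,c}$ in slot $c$ whenever that feature exists, and is otherwise blank. Thus $\|T_K\|=N$.

Write a padded form as $\cdots x_{-1}x_0x_1\cdots$. The **window at $t$** has $x_t,x_{t+1},x_{t+K},x_{t+K+1}$ in its slots. We lay out the triangle by assigning the value $c_n(j)$ to position $nK+j$, for $0\le j<K$. We will use the following fact twice.

> (∗) Suppose $t\ge1$ and $t+1=nK+j$ with $n\le K-1$. Then $\delta$ maps the values assigned to positions $t$ and $t+1$ to the value assigned to position $t+K+1$.

For $j\ge1$ this is the definition of the triangle. For $j=0$ it holds because $c_{n-1}(K-1)=\square=c_n(-1)$.

## 6 Undecidability

### 6.1 What the Candidates Accept

**Lemma 2** (Nonhalting Computations)**.** *If $h$ does not occur in the triangle, then $L(T_K)\not\subseteq L$ for every $K\ge2$.*

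*Proof.* Define $x_0\cdots x_{K^2}$ by $x_0=s$, $\ x_1=\dots=x_{K-1}=o$, $\ x_K=g$, $\ x_{K^2}=f$, and

$$x_{nK+j}=(c_n(j),\ n\bmod 2)\qquad\text{for }K<nK+j<K^2 .$$

This word is not in $L$. Segments at distance $K$ are distinct, as the definition of a block requires. The window at $t$ is matched as follows.

| Range of $t$ | Matching entry |
|---|---|
| $t<-K$ | $\alpha$ |
| $-K\le t\le-1$ | a block of type 1 |
| $t=0$ | $\rho$ |
| $1\le t\le K^2-K-2$ | a block of type 2, by (∗) |
| $t=K^2-K-1$ | a block of type 3 |
| $K^2-K\le t\le K^2-1$ | a block of type 4 |
| $t\ge K^2$ | $\omega$ |

In the fifth row, slots 1–3 have the values $c_{K-2}(K-1)=\square$, $\ c_{K-1}(0)\ne\square$, and $c_{K-1}(K-1)\ne\square$. □

**Lemma 3** (Halting Computations)**.** *If $h$ first occurs in row $n_0$ and $K>n_0$, then $L(T_K)=L$.*

*Proof.* Note that $K\ge3$, since $n_0\ge2$.

**($\supseteq$)** Take a word of $L$. Entry $\alpha$ matches its windows with $\rtimes$ in slot 3, and entry $\omega$ matches those with $\ltimes$ in slot 2. For a word of $L_i$, entry $i$ matches all remaining windows. For $rr'$ and $v$, the remaining windows are matched by $\rho$ and the blocks of type 5.

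**($\subseteq$)** Let $T_K$ accept $w$. Call a pair $(x,y)$ **left-good** if $x$ has $F_{j,1}$ and $y$ has $F_{j,2}$ for some index $j$. Call it **right-good** if $x$ has $F_{j,3}$ and $y$ has $F_{j,4}$ for some index $j$.

Entry $\omega$ requires $\ltimes$ in slot 2, and so matches only when slots 3 and 4 also hold $\ltimes$. Therefore:

> (R) Every adjacent pair other than $\ltimes\ltimes$ is right-good.

It follows that $\rtimes/F_{\alpha,3}$ and $r/F_{\rho,3}$ do not occur in $w$, since they have no feature $F_{j,3}$. Nor does $r'/F_{\rho,4}$, which has no feature $F_{j,4}$. We ignore these three twins from now on. It also follows that $r$ can occur only directly after $\rtimes$.

If slot 2 does not hold $\rtimes$, then slot 3 holds neither $\rtimes$ nor $r$. In that case $\alpha$ cannot match, and $\rho$ can match only if slot 3 holds $g$. Therefore:

> (L) If $x_{t+1}\ne\rtimes$ and $x_{t+K}\ne g$, then $(x_t,x_{t+1})$ is left-good.

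**Case 1: $w$ contains no $g$.** By (R), $w$ is nonempty and its first letter has $F_{\alpha,4}$. There are four possibilities.

- The first letter is $s$. This contradicts (L), since $s$ has no feature $F_{j,1}$.
- It is $v$. Its only feature $F_{j,1}$ is $F_{\omega,1}$, so $\ltimes$ follows by (L), and $w=v$.
- It is $r$. By (R) the next letter is $\gamma$ or $r'$, and by (L) it is $r'$. Then $\ltimes$ follows, as for $v$. So $w=rr'$.
- It lies in $Z_i$, where $i=(a,b,x,y)$. By (R) and (L), a letter of $Z_i$ is followed by $\ltimes$ or by a symbol with both $F_{i,2}$ and $F_{i,4}$. Since $b\ne y$, such a symbol lies in $Z_i$. So $w\in Z_i^+$, and (R) and (L) give the conditions defining $L_i$.

**Case 2: $w$ contains $g$.** We derive a contradiction. Number positions so that the last $g$ is $x_K$. Then (L) applies at every $t\ge1$ with $x_{t+1}\neq\rtimes$.

First we show that $x_1=\dots=x_{K-1}=o$, working leftward. Suppose $t\geq1$ and $x_{t+1}\in\{o,g\}$. By (R), $x_t$ has $F_{i,3}$ for a block $i$ of type 1. So $x_t$ is $s$, $o$, $\ltimes$, the twin of $\ltimes$, or a letter of $Z_i$. By (L), there is a block $j$ such that $x_t$ has $F_{j,1}$ and $x_{t+1}$ has $F_{j,2}$. This excludes $s$, $\ltimes$, and the twin of $\ltimes$. It also excludes $Z_i$, since then $j=i$, and neither $o$ nor $g$ has $F_{i,2}$. Hence $x_t=o$.

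Next, (R) gives $x_{K+1}\in\{\gamma,r'\}$. Since $(g,r')$ is not left-good, $x_{K+1}=\gamma$.

Let $u$ be the first position that is assigned $h$. It lies in row $n_0$, because $K>n_0$. We show by induction that each position from $K+1$ to $u$ holds an element of $D$ with its assigned value. This is impossible at $u$, since no element of $D$ has value $h$.

Suppose $t\ge1$, $\ t+K+1\le u$, and the claim holds up to position $t+K$. The window at $t$ has elements of $D'$ in slots 1 and 2, and an element of $D$ in slot 3. So it is matched by a block $i=(x_t,x_{t+1},x_{t+K},y)$ of type 2 or 3.

Write $t+1=nK+j$, where $n<n_0$. Type 3 requires $\bar x_t=\square$ and $\bar x_{t+1}\ne\square$, which forces $j=0$. But then $\bar x_{t+K}=c_n(K-1)=\square$, which type 3 forbids. So $i$ has type 2, and by (∗), $\bar y$ is the value assigned to position $t+K+1$.

Finally, $x_{t+K+1}$ has $F_{i,4}$, so it is $y$, $\ltimes$, the twin of $\ltimes$, or a letter of $Z_i$. The pair $(x_{t+K},x_{t+K+1})$ is left-good. This excludes $\ltimes$, since no element of $D$ has $F_{\omega,1}$. It excludes the twin of $\ltimes$, which has no feature $F_{j,2}$. It excludes $Z_i$, since $x_{t+K}\ne x_t$ and so $x_{t+K}$ lacks $F_{i,1}$. Hence $x_{t+K+1}=y$, completing the induction. □

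### 6.2 Every Small Grammar Is a Candidate

Our tool is the familiar argument that a literal is essential, adapted to sliding windows. A **minimal pair for $F$** consists of words $w\in L$ and $w'\notin L$ whose padded forms differ at just one position, where $w$ has a symbol $x$ and $w'$ has $x/F$.

Let $G$ be a positive grammar for $L$. Some window of $w'$ is unmatched, and it must contain the altered position. Call the corresponding window of $w$ **critical**. Since $w\in L$, some entry matches the critical window. *Every entry that matches it has $+F$ in the column of the altered position.*

**Lemma 4** (Rigidity)**.** *If $G$ is a positive grammar of any width with $L(G)=L$ and $\|G\|\le N$, then $L(T_K)\subseteq L$ for some $K\ge2$.*

*Proof.* Let $G$ have width $k$. When the block $i$ is understood, write $z$ for $z_i$.

**(Step 1: the specifications.)** Each main feature has a minimal pair.

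| Feature $F$ | $w$ | $w'$ |
|---|---|---|
| $F_{i,c}$ | $z^{2k+1}$ | $z^k\,(z/F)\,z^k$ |
| $F_{\alpha,4}$ or $F_{\omega,1}$ | $z$ | $z/F$ |
| $F_{\alpha,3}$ | $v$ | $(\rtimes/F)\,v$ |
| $F_{\omega,2}$ | $v$ | $v\,(\ltimes/F)$ |
| $F_{\rho,3}$ | $rr'$ | $(r/F)\,r'$ |
| $F_{\rho,4}$ | $rr'$ | $r\,(r'/F)$ |

So $+F$ occurs in $G$ for each of the $N$ main features. As $\|G\|\le N$, each occurs exactly once, and $G$ has no other specifications. Let $t_{j,c}$ be the column of $F_{j,c}$.

**(Step 2: the entries.)** Fix a block $i$. In the first row of the table, the critical window is $z^k$. So every entry matching $z^k$ contains $F_{i,1},\dots,F_{i,4}$. Hence exactly one entry $e_i$ matches $z^k$. Its other specifications must be true of $z$, which leaves only $F_{\alpha,4}$ and $F_{\omega,1}$.

For either of these features $F$, the word $z\,(z/F)^k\,z$ is in $L$. An entry matching $(z/F)^k$ does not contain $F$. It also matches $z^k$, so it is $e_i$. Thus $e_i$ consists of exactly $F_{i,1},\dots,F_{i,4}$.

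Let $e_\alpha$ be an entry matching $\rtimes^k$. It is not any $e_i$, because $\rtimes$ lacks $F_{i,3}$. So its features are among $F_{\alpha,3}$ and $F_{\alpha,4}$. It does not match $z^k$, so it contains $F_{\alpha,3}$. In the same way, an entry $e_\omega$ matching $\ltimes^k$ contains $F_{\omega,2}$ and at most one other feature, $F_{\omega,1}$.

Now consider the entry containing $F_{\alpha,4}$. By the second row of the table, it matches a window consisting of $z$ and boundaries. So it contains neither $F_{\rho,3}$ nor $F_{\rho,4}$. It is not any $e_i$ and does not match $z^k$, so it contains $F_{\alpha,3}$ or $F_{\omega,2}$. It is not $e_\omega$, so it is $e_\alpha$. Symmetrically, $F_{\omega,1}$ belongs to $e_\omega$.

The remaining entries contain only $F_{\rho,3}$ or $F_{\rho,4}$ or both. Call them **$\rho$-entries**.

**(Step 3: the columns.)** Put $\sigma=t_{\alpha,3}$ and fix a block $i$. We consider words over $Z_i$ of length greater than $k$, and windows containing their first letter. These windows contain no $\ltimes$, so only $e_i$ and $e_\alpha$ can match them. For a power of $z$, the entry $e_\alpha$ matches iff the first letter lies to the right of column $\sigma$.

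- Place the licit word $(z/F_{i,4})\,z^k$ with its first letter in column $\sigma$. Then $e_\alpha$ fails, so $e_i$ matches. Since $\rtimes$ lacks $F_{i,3}$ and $F_{i,4}$, we get $t_{i,3}\ge\sigma$ and $t_{i,4}\ge\sigma+1$.
- The words $z^{k+1}$ and $(z/F_{i,3})\,z^k$ form a minimal pair. The critical window has the first letter in column $t_{i,3}$, and $e_\alpha$ does not match it. So $t_{i,3}\le\sigma$.
- The words $z^{k+2}$ and $z\,(z/F_{i,4})\,z^k$ form a minimal pair. The same reasoning gives $t_{i,4}-1\le\sigma$.
- The words $z^{k+1}$ and $(z/F_{\alpha,4})\,z^k$ form a minimal pair. The critical window has the first letter in column $t_{\alpha,4}$, and $e_\alpha$ matches it. So $t_{\alpha,4}>\sigma$.
- Suppose $t_{\alpha,4}>\sigma+1$. Place the licit word $z\,(z/F_{\alpha,4})\,z^k$ with its second letter in column $t_{\alpha,4}$. Then $e_\alpha$ fails. So does $e_i$, because column $t_{i,3}=\sigma$ holds $\rtimes$. This is a contradiction.

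Thus for every block $i$,

$$t_{i,3}=t_{\alpha,3}=\sigma,\qquad t_{i,4}=t_{\alpha,4}=\sigma+1 .$$

The same argument applies to the ends of words. It exchanges $\rtimes$ with $\ltimes$, $\alpha$ with $\omega$, and slot $c$ with slot $5-c$. Writing $\tau=t_{\omega,2}$, it gives

$$t_{i,2}=t_{\omega,2}=\tau,\qquad t_{i,1}=t_{\omega,1}=\tau-1 .$$

**(Step 4: the distance.)** The one-letter words $z$ and $z/F_{i,3}$ form a minimal pair. The critical window has $z$ in column $\sigma$ and is matched by $e_i$. Since $\ltimes$ lacks $F_{i,2}$, we have $\tau\le\sigma$.

Suppose $\tau=\sigma$, and place the licit word $v$ in that column. Then $e_\alpha$, $e_\omega$ and the $\rho$-entries fail. So does every $e_i$, since no block has $v$ as both its second and third member. This is a contradiction. Hence $K=\sigma-\tau+1$ is at least 2.

**(Step 5: the last entry.)** Place $rr'$ with $r$ in column $\sigma$. Then $e_\alpha$, $e_\omega$ and every $e_i$ fail, so a $\rho$-entry matches. In this window $F_{\rho,3}$ holds only in column $\sigma$, and $F_{\rho,4}$ holds only in column $\sigma+1$. The matching entry can therefore require nothing beyond those two facts.

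Identify columns $\tau-1,\tau,\sigma,\sigma+1$ with slots $1,2,3,4$. We have shown that for each entry of $T_K$, some entry of $G$ has a subset of its specifications. So $L(T_K)\subseteq L(G)=L$. □

### 6.3 Proof of Theorem 2

*Proof.* Given a triangle, compute the model, a grammar of width 2 for $L$, and $N$. If $h$ occurs, Lemma 3 gives a positive grammar for $L$ of size $N$. If $h$ does not occur, Lemmas 2 and 4 show that there is none of size at most $N$. By Lemma 1, the minimization problem is undecidable.

A computable bound on the width would leave finitely many candidate grammars. Each can be compared with $H$ using finite automata, which would decide the problem. So there is no such bound. □

## 7 Example: Samala Sibilant Harmony

We illustrate the use of extra width with Samala, where sibilants agree in anteriority (Hansson, 2010). Take the precedence order, and let the boundaries lack STR. A negative grammar has two entries:

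$$e_1=[+\text{STR},+\text{ANT}]\,[+\text{STR},-\text{ANT}],\qquad e_2=[+\text{STR},-\text{ANT}]\,[+\text{STR},+\text{ANT}].$$

Theorem 1 gives a positive grammar of width 7, with separators in columns 1, 4 and 7. A window such as ⋊ s s ⋉ ⋉ ⋉ ⋉ is checked against $e_1$ only. It is matched by the entry with $[+\rtimes]$ in column 1, $[+\text{ANT}]$ in column 3, and $[+\ltimes]$ in column 4. A window such as ⋊ ⋊ ⋊ ⋊ s s ⋉ is checked against $e_2$ only. Any word containing [s…ʃ] has the window ⋊ s ʃ ⋉ ⋉ ⋉ ⋉, which no entry matches.

The position of the segments in the window thus selects the constraint to be checked. Further constraints add zones, so their costs add. A positive grammar of width 2 must instead enforce all constraints in every entry, and there the costs can multiply.

## 8 Discussion

Theorems 2 and 3 give a precise reason to treat width differently for the two polarities. Under successor, distant parts of a negative entry can be cut away without loss, as Appendix A shows. A positive grammar can save specifications by letting one entry do work at two distant places. Whether the saving changes the language can depend on an arbitrarily long computation. Fixing or bounding $k$, as Payne does, makes the search for a smallest positive grammar finite.

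Theorem 1 qualifies the computational argument for learning positive grammars directly. Under successor, conversion is indeed exponential in the worst case at every width. Under precedence, with padding and free width, a negative grammar can be learned first and then converted with only a constant-factor increase in size.

The results have definite limits. Theorem 2 and the upper bounds in Theorem 1 use boundary padding, which is absent from Payne's definitions. Blank columns cost nothing, and minimization becomes decidable by exhaustive search if they are charged for. The feature model in Theorem 2 depends on the input and is not meant to resemble a natural inventory. The theorem also concerns exact minimization only. We leave open whether it holds for one fixed feature model, and whether the least size can be approximated by an algorithm.

## 9 Conclusion

We studied feature-based grammars on padded words, measured by their number of specifications, with no bound on width. In this setting a smallest positive grammar under successor cannot be computed, even for Strictly 2-Local languages, while the other three minimization problems are decidable. Extra width also lets positive grammars under precedence express any negative grammar at linear cost.

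## A Proof of Theorem 3

*Proof.* Let $L=L(H)$, and let $H$ have width $k_0$.

**(Precedence, either polarity.)** Every language under precedence is closed under deleting segments. Every word outside $L$ has a subsequence of length at most $k_0$ that is also outside $L$, namely the segments of an offending window. So a grammar $G$ of width $k$ defines $L$ iff both of the following hold:

1. $G$ allows every string of length $k$ in $\rtimes^*L\ltimes^*$;
2. $G$ disallows some window of each word outside $L$ of length at most $k_0$.

A grammar of size at most $N$ has at most $N+1$ entries. Fix their number $m$, and write $G$ as a string of columns over the finite alphabet of $m$-tuples of bundles. A finite automaton can read this string in parallel with a window and keep track of which entries still match.

Regular languages are effectively closed under projection and Boolean operations. Hence conditions 1 and 2, together with $\|G\|\le N$, define an effectively regular set of column strings. We test this set for emptiness for each $m\le N+1$.

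**(Successor, negative polarity.)** If $L=\emptyset$, one blank entry suffices, so assume $L\ne\emptyset$. An entry **hits** a word if it matches one of its windows, and it is **safe** if it hits no word of $L$. A negative grammar defines $L$ iff its entries are safe and every word outside $L$ is hit. We may allow entries of different widths, since blank columns can be appended.

From automata for $L$ and its reversal, compute $R\ge1$ such that every prefix or suffix of a word of $L$ can be completed to a word of $L$ with at most $R$ more segments.

Suppose a safe entry $e$ of size at most $N$ hits $w$. We claim that trimming its ends gives a safe entry of width at most $|w|+2(N+1)R$.

Suppose more than $(N+1)R$ columns of $e$ lie on $\ltimes$ in the matched window. Split the first $(N+1)R$ of these columns into $N+1$ consecutive groups of $R$. One group is blank. Delete everything after that group, obtaining $e'$. All deleted bundles are true of $\ltimes$.

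Suppose $e'$ hits some $w'\in L$. If the blank group lies entirely on $\ltimes$, then $e$ also hits $w'$. Otherwise, the symbols before the group are copies of $\rtimes$ followed by a possibly empty prefix $u$ of $w'$. Choose $uy\in L$ with $|y|\le R$, and place $y$ at the start of the group. Then $e$ hits $uy$. Both cases contradict the safety of $e$, so $e'$ is safe. Trimming the left end in the same way proves the claim.

The trimmed entry is no larger than $e$ and hits every word that $e$ hits. It can therefore replace $e$ in any grammar for $L$.

Now search from $G'=\emptyset$. If $L(G')\ne L$, compute a word $w\in L(G')\setminus L$. Branch over the finitely many safe entries of width at most $|w|+2(N+1)R$ that hit $w$, adding one to $G'$. Discard any branch whose size exceeds $N$.

Safe entries have positive size, so the search is finite. If $G'$ extends to a grammar for $L$ of size at most $N$, then by the claim so does one of its branches. The search therefore finds such a grammar iff one exists. □
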